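# A Sharp Limit on Margin-based Generalization Bounds via Geometric Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Munn, Dherin and Gonzalvo proposed a margin bound for neural networks in terms of the geometric complexity of the network and the Poincaré constant of the data. It cannot hold in the stated generality. We determine exactly how spread out a data distribution can be if any bound of this kind is to hold.

In every ambient dimension $d\ge2$, the critical mass for a ball of radius $r$ is
$$r^2\,\log(1/r)\,\big(\log\log(1/r)\big)^{3/2}.$$
If no ball is heavier than a constant times this, the worst-case generalization gap equals one at every sample size, however small the geometric complexity. For every exponent above $3/2$, we construct a Poincaré distribution of Hausdorff dimension two for which an architecture-free bound holds at rate $m^{-1/2}$. The classical capacity criterion reaches only the exponent $1$. We also show that no such bound holds when the Poincaré constant is smaller than the total variance of the data.

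## 1. Introduction

Most generalization bounds for neural networks refer to the architecture, through its size or the norms of its weights (Bartlett et al., 2017). A bound that refers only to the learned function would apply to all architectures at once. One candidate complexity measure is the geometric complexity of Dherin et al. (2022),
$$\operatorname{GC}(f,\mu)=\int\|\nabla f\|_F^2\,d\mu ,$$
where $\mu$ is the distribution of the inputs.

Munn, Dherin and Gonzalvo (2024a) state a margin bound in terms of this quantity for every $\mu$ that satisfies a Poincaré inequality. Their covering lemma covers the range of $f$ in $\mathbb R^k$, whereas Dudley's integral needs a cover of the vectors $(f(x_1),\dots,f(x_m))\in\mathbb R^{mk}$. The statement itself fails for a Gaussian in the plane, for a known reason: a narrow spike at a data point costs almost no energy (Nadler et al., 2009).

For a Gaussian on a line, a bound of this kind does hold. Since data are often modeled as lying on a thin subset of $\mathbb R^d$, it is natural to ask how far beyond curves such a bound can reach. We answer this question with an exact series test.

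### 1.1 Contributions

Fix $d,k\ge2$ and positive reals $a_1,a_2,\gamma$, and let
$$\mathcal F=\{f\in C^1(\mathbb R^d;\mathbb R^k):\ \operatorname{GC}(f,\mu)\le a_1,\ |\mathbb E_\mu f|\le a_2\}.$$
Write $\operatorname{err}(f)$ for the test error and $\widehat{\mathcal R}_{S,\gamma}(f)$ for the margin loss on an i.i.d. sample $S$ of size $m$. Define
$$\operatorname{Gap}_m(\mu)=\sup\ \mathbb E_S\sup_{f\in\mathcal F}\big[\operatorname{err}(f)-\widehat{\mathcal R}_{S,\gamma}(f)\big],$$
where the first supremum is over labeled distributions with input marginal $\mu$. A generalization bound via geometric complexity, at any rate, requires $\operatorname{Gap}_m(\mu)\to0$.

- We prove a lower bound that applies to every distribution in every dimension, with no regularity assumption (Theorem 1.1(a)).
- We give an explicit distribution that matches it (Theorem 1.1(b)).
- We show that a small Poincaré constant is itself an obstruction (Theorem 1.2).

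Logarithms are to base two. For a nondecreasing $\phi:[0,\infty)\to(0,\infty)$, put
$$h(r)=r^2\log\tfrac1r\;\phi\big(\log\log\tfrac1r\big),\qquad 0<r\le\tfrac12 .$$
A set is *$h$-null* if it has covers by balls with $\sum h(r_i)$ arbitrarily small.

**Theorem 1.1.**

*(a) Suppose $\sum_j\phi(j)^{-2/3}=\infty$. For every probability measure $\mu$ on $\mathbb R^d$ there is an $h$-null set $N$ such that*
$$\operatorname{Gap}_m(\mu)\ge1-\mu(N)\qquad\text{for all } m,a_1,a_2,\gamma .$$
*In particular, if $\mu(B(x,r))\le Ch(r)$ for all $x$ and $r$, then $\operatorname{Gap}_m(\mu)=1$.*

*(b) Suppose $\sum_j\phi(j)^{-2/3}<\infty$. There is a compactly supported $\mu$ that satisfies a Poincaré inequality, obeys $\mu(B(x,r))\le Ch(r)$ for all $x$ and $r$, and has the following property. For any distribution of the labels, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
$$\operatorname{err}(f)\le\widehat{\mathcal R}_{S,\gamma}(f)+\frac{C\sqrt k\,(a_2+\sqrt{a_1})}{\gamma\sqrt m}+3\sqrt{\frac{\ln(2/\delta)}{2m}} .$$
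*Here $C$ depends only on $\phi$.*

Taking $\phi(t)=(1+t)^\beta$ gives the threshold $\beta=3/2$ of the abstract.

**Theorem 1.2.** *If $\mu$ satisfies the Poincaré inequality with constant $\rho$, then for all $m,a_1,a_2,\gamma$,*
$$\operatorname{Gap}_m(\mu)\ge\frac1{d-1}\left(\frac{\operatorname{tr}\operatorname{Cov}(\mu)}{\rho}-1\right).$$

Both ends of this inequality are sharp. For the standard Gaussian on $\mathbb R^d$, the right side is one. For the standard Gaussian on a line in $\mathbb R^d$, it is zero and the gap tends to zero.

The lower bounds in both theorems hold even when $\mathcal F$ is restricted to tanh networks with one hidden layer.

## 2. Related Work

**Input gradients and generalization.** Munn et al. (2024b) use the Poincaré assumption again to study neural collapse. Nadler et al. (2009) showed that interpolation with minimal Dirichlet energy degenerates for smooth densities when $d\ge2$. Bubeck and Sellke (2023) observe that sums of bumps defeat an average-gradient version of their law of robustness. Dohmatob (2021) proves such a version for linearized networks. The spikes in Proposition 3.1 follow these earlier constructions.

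**Capacity of points.** The classical criterion, in the spirit of Nash-Williams (1959), says that $x$ has zero capacity if $\int_0 r\,dr/\mu(B(x,r))=\infty$. For doubling measures with a local Poincaré inequality, the condition is also necessary (Björn et al., 2023), so it cannot be improved at a single point. It gives Theorem 1.1(a) only when $\sum\phi(j)^{-1}=\infty$. Our theorem shows that a different test governs almost every point.

In the other direction, points have positive capacity on many fractals of dimension below two. One example is the harmonic Sierpiński gasket with its Kusuoka measure (Kigami, 2008).

**Homogenization and singular measures.** Our effective conductivities are the subadditive quantities of homogenization theory (Dal Maso and Modica, 1986). Their small-scale limit is related to the tangent space of a measure (Bouchitté et al., 1997). Lemma B.1 is a quantitative form of the strong constancy lemma of Allard (1986), and its proof follows De Philippis and Rindler (2016).

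The qualitative principle behind Theorem 1.2, that positive capacity leaves room for only one direction of conduction, is close to the latter paper and to Hino (2013). Theorem 1.1(a) requires a sharp rate at which the second direction disappears. That rate is the main new ingredient.

## 3. Background and Notation

### 3.1 Preliminaries

The margin is $\mathcal M(v,y)=v_y-\max_{i\ne y}v_i$. We set $\operatorname{err}(f)=\mathbb P[\mathcal M(f(x),y)\le0]$, and $\widehat{\mathcal R}_{S,\gamma}(f)$ is the fraction of $S$ with margin at most $\gamma$. The Poincaré inequality with constant $\rho$ says that $\operatorname{Var}_\mu(u)\le\rho\operatorname{GC}(u,\mu)$ for all $u\in C^1$.

**Notation.** Matrix norms are Frobenius norms, and $\langle\cdot\rangle_Q$ is the $\mu$-average over $Q$. The constants $c,C>0$ depend only on $d$ unless we say otherwise. We fix two smooth functions:

- $\theta:\mathbb R\to[0,1]$, with $\theta(0)=0$, $\theta(1)=1$ and $|\theta'|\le2$;
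- $\chi:\mathbb R^d\to[0,1]$, equal to one for $|y|\le\frac14$ and to zero for $|y|\ge\frac12$.

### 3.2 Resistance

Let $\|f\|_\mu^2=\int|f|^2d\mu+\operatorname{GC}(f,\mu)$. The *resistance* of a point is the reciprocal of its capacity:
$$R(x)=\sup\{u(x)^2:\ u\in C^1(\mathbb R^d),\ \|u\|_\mu\le1\}.$$
It is lower semicontinuous, hence measurable. Standard arguments reduce the learning question to a question about $R$.

**Proposition 3.1.** *For every $\mu$ and $m$ we have $\operatorname{Gap}_m(\mu)\ge\mu(R=\infty)$.*

*Suppose in addition that $\mu$ has Poincaré constant $\rho$. Let $t>0$ and $a=(1+\rho)a_1+a_2^2$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
$$\operatorname{err}(f)\le\widehat{\mathcal R}_{S,\gamma}(f)+\mu(R>t)+\frac4\gamma\sqrt{\frac{akt}m}+3\sqrt{\frac{\ln(2/\delta)}{2m}} .$$
*Consequently $\operatorname{Gap}_m(\mu)\to\mu(R=\infty)$.*

The proof is in Appendix A.

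### 3.3 Effective Conductivity

Put $r_j=2^{-2^j}$. In a translate of the dyadic grid, call the open cubes of side $r_j$ the cubes of *stage* $j$. The *core* $Q^\circ$ of such a cube consists of its points at distance at least $2^{-j}r_j$ from its boundary.

Under a uniformly random translation, a given point misses the cores of stage $j$ with probability at most $2d\,2^{-j}$. By Borel–Cantelli and Fubini, we can fix a translation for which $\mu$-almost every point lies in a core at all late stages. Cubes of measure zero are ignored.

For a cube $Q$ and $p\in\mathbb R^d$, let $V_Qp$ be the projection of the constant field $p$ onto the orthogonal complement of $\{\nabla\varphi:\varphi\in C_c^\infty(Q)\}$ in $L^2(\mu|_Q;\mathbb R^d)$. This defines a matrix field $V_Q$. The *effective conductivity* $\sigma(Q)=\langle V_Q^TV_Q\rangle_Q$ satisfies
$$p\cdot\sigma(Q)p=\inf_{\varphi\in C_c^\infty(Q)}\big\langle|p+\nabla\varphi|^2\big\rangle_Q,\qquad 0\preceq\sigma(Q)\preceq I. \tag{1}$$

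Let $V_i$ and $\sigma_i$ equal $V_{Q'}$ and $\sigma(Q')$ on each cube $Q'$ of stage $i$. Suppose $Q'\subset Q$. The columns of $(V_{Q'}-I)1_{Q'}$ and of $V_i-V_Q$ are limits of gradients of functions in $C_c^\infty(Q)$, so they are orthogonal to the columns of $V_Q$. Therefore
$$\langle V_Q\rangle_{Q'}=\langle V_i^TV_Q\rangle_{Q'},\qquad\big\langle(V_i-V_Q)^T(V_i-V_Q)\big\rangle_Q=\langle\sigma_i\rangle_Q-\sigma(Q). \tag{2}$$
In particular, each $p\cdot\sigma_jp$ is a bounded submartingale, and $\sigma_j$ converges almost everywhere to a limit $\sigma_\infty$.

## 4. Main Results

A heuristic explains the exponent. Across the $2^j$ dyadic scales between $r_j$ and $r_{j+1}$, think of $\mu$ as a planar conductor of density $2^j\phi(j)$. If it conducts fully in one direction and with relative strength $w_j$ in the other, these scales contribute resistance of order $1/(\phi(j)\sqrt{w_j})$.

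Each increase in density uses up the weak direction, which must then be rebuilt from a finite budget. This suggests the constraint $\sum w_j<\infty$. Under that constraint, the total resistance can be finite exactly when $\sum\phi(j)^{-2/3}<\infty$.

### 4.1 The Convergent Case

In this subsection, constants may depend on $\phi$. We construct $\mu$ in $[0,1]^2$, which we regard as a subset of $\mathbb R^d$.

**Parameters.** For $j\ge1$, let $N_j$ be the least number $2^i$, with $i\ge0$ an integer, such that $2^i\phi(i)\ge2^j$. Put $n_j=N_j+j^2$. Then
$$n_{j+1}\ge n_j+2j+1,\qquad n_j\,\phi(\log n_j)\ge2^j.$$
For $i\ge1$, the indices $j$ with $N_j=2^i$ satisfy $2^j>2^{i-1}\phi(i-1)$. They contribute at most $C\phi(i-1)^{-2/3}$ to $\sum_j(N_j2^{-j})^{2/3}$. Hence $\sum_j(n_j2^{-j})^{2/3}<\infty$.

Let $w_j=2^{-z_j}$ be the largest power of two that is at most $\min\{\frac12,\ (n_j2^{-j})^{2/3}+2^{-j/2}\}$. Then $1\le z_j\le j$, and
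$$q:=\prod_j(1-w_j)>0,\qquad\sum_j2^{-j}\Big(\frac{n_j}{\sqrt{w_j}}+\frac1{w_j}\Big)<\infty. \tag{3}$$

**The distribution.** We generate the binary digits of a random point. A *heading* is either horizontal or vertical, and it starts horizontal. At step $j\ge1$ it turns with probability $w_j$, independently of the other steps. We then fix digits of the coordinate perpendicular to the new heading:

- if there was no turn, digit number $n_j$ is set to $0$;
- if there was a turn, digits $n_j,\dots,n_j+z_j$ are set to $1$.

All remaining digits are independent fair bits. Let $\mu$ be the law of the resulting point.

**Lemma 4.1.** *We have $\mu(B(x,r))\le Ch(r)$. Moreover, there is a probability measure $\nu_0$ such that, for $\mu$-almost every $x$ and all $f\in C^1$,*
$$\Big|f(x)-\int f\,d\nu_0\Big|^2\le C\operatorname{GC}(f,\mu).$$

*Proof.* **Mass of balls.** Take a dyadic square of side $2^{-n}$ with $n_j\le n<n_{j+1}$. A step without a turn multiplies the density by $2(1-w_i)$, and a turn multiplies it by at most $w_i2^{z_i+1}=2$. So each history of the first $j$ steps gives the square mass at most $2^j4^{-n}$.

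At most two histories are compatible with the square. Indeed, given the final heading, digit $n_j$ of the perpendicular coordinate reveals whether step $j$ was a turn, and we can continue backwards. The square therefore has mass at most $2^{j+1}4^{-n}\le2h(2^{-n})$. The bound for balls follows.

**Averages over rectangles.** Fix an outcome of the construction, with point $x$. Let $Q_j$ be the dyadic square containing $x$ whose level is the position of the last digit fixed at step $j$, with $Q_0=[0,1]^2$. Let $Q_j'$ be the dyadic square of level $n_{j+1}-1$ containing $x$.

In *phase* $j$ we use dyadic rectangles $Q_j'\subset I\times I'\subset Q_j$, with sides $u=|I|$ and $v=|I'|$. Write $w=w_{j+1}$. We describe the case in which the heading after step $j$ is horizontal. In the other case, exchange the coordinates.

A fresh draw has the same first $j$ steps and lands in $I\times I'$ with probability at least $q2^juv$. This event is independent of the later turns. Condition on it, and write $\ell$ for a uniform distribution.

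- If the draw never turns again, its law is a product $\ell_I\otimes\beta_{I'}$.
- If it turns at step $j+1$ and never again, its law is a product $\alpha_I\otimes\ell_{I'}$.

Hence
$$\mu\ge q^22^juv\;\ell_I\otimes\beta_{I'},\qquad\mu\ge q^2w\,2^juv\;\alpha_I\otimes\ell_{I'}. \tag{4}$$

Attach to the rectangle the average $\int f\,d(\alpha_I\otimes\beta_{I'})$. Replacing $\alpha_I$ by any probability measure on $I$ changes this average by at most $u\int|\partial_1f|\,d(\ell_I\otimes\beta_{I'})$. Call this a horizontal move of length $u$, and define vertical moves in the same way.

Thus a move $s$ changes the average by at most $L_s\int|\nabla f|\,d\nu_s$, where $L_s$ is its length and $\nu_s$ is a probability measure with $\mu\ge p_s\nu_s$. Call $L_s^2/p_s$ its *cost*. By (4), horizontal moves cost at most $C2^{-j}u/v$, and vertical moves cost at most $C2^{-j}v/(wu)$.

**A cheap sequence of moves.** Pass from $Q_j$ to $Q_j'$ by the following rule. Halve $v$ if $v>\sqrt w\,u$ and $v$ exceeds the side of $Q_j'$. Otherwise halve $u$.

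Throughout, $v/u\ge\sqrt w/2$. The initial run of vertical moves has $v/u=1,\frac12,\frac14,\dots$, and every later vertical move has $v/u\le2\sqrt w$. There are at most $2n_{j+1}$ moves, so their total cost is at most $C2^{-j}(n_{j+1}/\sqrt w+1/w)$.

One more move, of cost at most $C2^{-j}/w$, leads from the average on $Q_j'$ to the first average of phase $j+1$. If step $j+1$ is not a turn, the two product measures have the same second factor $\beta_{I'}$. If it is a turn, they have the same first factor $\alpha_I$.

By (3), the total cost over all phases is at most $C$. The averages converge to $f(x)$. The first of them is taken against a measure $\nu_0$ that does not depend on the outcome.

**Summation.** Let $K=\sum_sL_s\,d\nu_s/d\mu$, summed over the moves parallel to one axis. Successive lengths along an axis decrease by a factor of at least two, and $d\nu_s/d\mu\le1/p_s$. Thus
$$\int K^2d\mu\le2\sum_s\frac{L_s}{p_s}\sum_{s'\ge s}L_{s'}\le4\sum_s\frac{L_s^2}{p_s}\le C .$$
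These moves change the average by at most $\int K|\nabla f|\,d\mu$ in total. Cauchy–Schwarz, applied for each axis, finishes the proof. ∎

*Proof of Theorem 1.1(b).* Integrating the inequality of Lemma 4.1 gives a Poincaré inequality. The lemma also gives $|f(x)|\le|\mathbb E_\mu f|+C\sqrt{\operatorname{GC}(f,\mu)}$, so $R\le C$ almost everywhere. Apply Proposition 3.1 with $t=C$. ∎

### 4.2 The Divergent Case

Now $\mu$ is an arbitrary probability measure on $\mathbb R^d$. The argument has three steps.

- **Step 1:** We bound $R$ from below using shells shaped by the effective conductivity.
- **Step 2:** We show that whenever the conductivity fluctuates, a measure of its second direction contracts.
- **Step 3:** We show that until it fluctuates, the density cannot grow, so resistance accumulates.

A *window* is a pair $(Q,i)$, where $Q$ is a cube of stage $j$ and $i>j$. We always assume that $j$ exceeds a constant depending on $d$. Put
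$$\bar\sigma=\langle\sigma_i\rangle_Q,\qquad\varepsilon=\operatorname{tr}(\bar\sigma-\sigma(Q))\ge0 .$$
Let $\lambda_1\ge\lambda_2$ be the two largest eigenvalues of $\bar\sigma$, and let $\lambda=\max\{\lambda_2,2^{-j}\}$. Define
$$A=(\bar\sigma+\lambda I)^{-1/2},\qquad\mathcal E(x,t)=\{y:|A(y-x)|\le t\},\qquad e=1+\operatorname{tr}(A\sigma_iA).$$
Then $|y|/\sqrt2\le|Ay|\le2^{j/2}|y|$ and $\langle e\rangle_Q\le d+1$.

Let $t_0=r_j^{1.1}$, and let $\mathcal T$ be the set of powers of $8$ in $[r_i^{0.9},t_0]$. It has at least $c2^i$ elements. For $x\in Q^\circ\cap\operatorname{supp}\mu$ we have $\mathcal E(x,t_0)\subset Q$, and we put
$$\operatorname{Res}(x)=\sum_{t\in\mathcal T}\frac{t^2}{\int_{\mathcal E(x,t)}e\,d\mu}.$$

**Lemma 4.2 (Step 1).** *Suppose $x\in\operatorname{supp}\mu$ lies in the cores of windows whose stage intervals $[j_l,i_l)$ are disjoint. Then $R(x)\ge c\sum_l\operatorname{Res}_l(x)$.*

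For $0\preceq\sigma\preceq I$, define
$$\Phi(\sigma)=\sum_\pi\det(\pi\sigma\pi^T)^{1/4},$$
where $\pi$ ranges over the $\binom d2$ projections onto coordinate planes. This function is concave. The determinants sum to the second elementary symmetric function of the eigenvalues, and each is Lipschitz in $\sigma$. Hence
$$c(\lambda_1\lambda_2)^{1/4}\le\Phi(\bar\sigma)\le C(\lambda_1\lambda_2)^{1/4},\qquad\Phi(\bar\sigma)\le\Phi(\sigma(Q))+C\varepsilon^{1/4}. \tag{5}$$

When $\lambda_2>0$, choose $\pi$ to maximize $\det(\pi\bar\sigma\pi^T)$, and put $P=(\pi\bar\sigma\pi^T)^{-1/2}\pi$. Call the window *calm* if
$$\lambda_2\ge2^{-j},\qquad\varepsilon\le\delta_0^2\lambda_2,\qquad\big\langle\|P\sigma_iP^T-I\|\big\rangle_Q\le\delta_0 .$$
The constant $\delta_0=\delta_0(d)\in(0,1)$ is chosen in Lemma B.2.

**Lemma 4.3 (Step 2).** *If the window is not calm, then*
$$\langle\Phi(\sigma_i)\rangle_Q\le(1-c)\,\Phi(\sigma(Q))+C(\varepsilon+2^{-j})^{1/4}.$$

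*Proof.* By concavity, the left side is at most $\Phi(\bar\sigma)\le C\lambda_2^{1/4}$. This suffices if either of the first two conditions fails.

Otherwise, the $2\times2$ matrix field $M=P\sigma_iP^T$ has average $I$, and $\langle\|M-I\|\rangle_Q>\delta_0$. Since $\langle\|\sqrt M+I\|^2\rangle_Q\le8$, Cauchy–Schwarz gives $\langle\|\sqrt M-I\|^2\rangle_Q\ge\delta_0^2/8$. Pointwise,
$$(\det M)^{1/4}\le\tfrac12\operatorname{tr}\sqrt M=\tfrac14(2+\operatorname{tr}M)-\tfrac14\|\sqrt M-I\|^2 .$$
So $\langle(\det M)^{1/4}\rangle_Q\le1-\delta_0^2/32$. Thus the largest term of $\Phi(\bar\sigma)$ loses a fixed fraction, and by concavity the other terms do not increase. This gives $\langle\Phi(\sigma_i)\rangle_Q\le(1-c)\Phi(\bar\sigma)$. Now use (5). ∎

**Lemma 4.4 (Step 3).** *Suppose the window is calm or $i=j+1$. For a Borel set $G\subset Q^\circ$, let*
$$\Theta=\sup\big\{t^{-2}\mu(G\cap\mathcal E(z,t)):\ z\in G,\ r_{j+1}^{0.9}\le t\le t_0\big\}.$$
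*Outside a set of measure at most $\mu(Q)/4$, every $x\in G$ satisfies $\operatorname{Res}(x)\ge c2^i/\Theta$.*

The quantity $\Theta$ involves only scales above $r_{j+1}$, however large $i$ is. Lemmas 4.2 and 4.4 are proved in Appendix B. Appendix C combines the three steps to prove Theorems 1.1(a) and 1.2.

## 5. Discussion and Conclusion

Geometric complexity alone can control generalization on some distributions of dimension two, and Theorem 1.1 locates the exact limit. Beyond that limit, no change in the rate or the constants repairs the bound. Theorem 1.2 also excludes every isotropic distribution with Poincaré constant below $d$, which is the regime in which that assumption is usually valued.

These results concern bounds that hold uniformly over networks of small geometric complexity. They do not contradict the empirical correlations reported by Munn et al. (2024a). For data beyond the threshold, an explanation of those correlations must use further information, such as the size of the network or the training algorithm.

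## A. Proof of Proposition 3.1

**Lower bound.** Give every input the label $1$. For each sample point with $R(x_i)=\infty$, choose $u_i$ with $u_i(x_i)=1$ and $\|u_i\|_\mu\le\epsilon$. Then $u=\sum_i\theta\circ u_i$ is at least one at these points, and $\|u\|_\mu\le2m\epsilon$.

For $0<\eta<\gamma$, put $f=(2\gamma u-\eta,0,\dots,0)$. Its margin exceeds $\gamma$ at these points. By Chebyshev's inequality, $\operatorname{err}(f)\ge1-(4\gamma m\epsilon/\eta)^2$. For small $\eta$ and $\epsilon$ we have $f\in\mathcal F$. Letting $\epsilon\to0$ and averaging over $S$ proves the bound.

Tanh networks with one hidden layer are $\|\cdot\|_\nu$-dense among the $C^1$ functions of finite norm, for every finite measure $\nu$ (Hornik, 1991). Taking $\nu=\mu+\sum_i\delta_{x_i}$ shows that $f$ can be replaced by such a network.

**Upper bound.** The Poincaré inequality gives $\|f\|_\mu^2\le a$ on $\mathcal F$. Use the ramp loss at margin $\gamma$, multiplied by $1_{R(x)\le t}$. It is $\sqrt2/\gamma$-Lipschitz in $f(x)$. Its mean is at least $\operatorname{err}(f)-\mu(R>t)$, and its empirical mean is at most $\widehat{\mathcal R}_{S,\gamma}(f)$.

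When $R(x_i)\le t$, evaluation at $x_i$ is represented by a vector $K_i$ of squared norm at most $t$ in the Hilbert space defined by $\|\cdot\|_\mu$. Maurer's (2016) inequality bounds the Rademacher average of $L$-Lipschitz functions of the vectors $f(x_i)$ by $\sqrt2L$ times the average with an independent sign $\xi_{il}$ for each coordinate. So the empirical Rademacher complexity of the loss class satisfies
$$\widehat{\mathfrak R}\le\frac{2\sqrt a}{\gamma m}\,\mathbb E\Big(\sum_{l\le k}\Big\|\sum_{i:R(x_i)\le t}\xi_{il}K_i\Big\|_\mu^2\Big)^{1/2}\le\frac2\gamma\sqrt{\frac{akt}m}.$$
With probability at least $1-\delta$, means exceed empirical means by at most $2\widehat{\mathfrak R}+3\sqrt{\ln(2/\delta)/(2m)}$ (Mohri et al., 2018, Theorem 3.3). For the last assertion, let $m\to\infty$, then $\delta\to0$ and $t\to\infty$. ∎

## B. Proofs of Lemmas 4.2 and 4.4

*Proof of Lemma 4.2.* Fix a window and $t\in\mathcal T$, and put $g(y)=\chi(A(y-x)/t)$. Cubes of stage $i$ have diameter at most $C2^{j/2}r_i\le t/16$ in the norm $|A\,\cdot|$. So each such cube $Q'$ on which $g$ is not constant lies in the shell
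$$t/8<|A(y-x)|<t. \tag{6}$$

Let $p$ be the gradient of $g$ at the center of $Q'$. On $Q'$ we have
$$|\nabla g-p|\le C2^jr_i/t^2\le1/t,\qquad p\cdot\sigma_ip\le Ct^{-2}\operatorname{tr}(A\sigma_iA).$$
By (1), adding to $g$ a suitable function in $C_c^\infty(Q')$ makes its energy on $Q'$ at most $Ct^{-2}\int_{Q'}e\,d\mu$. Do this on each such cube, then compose with $\theta$.

Write $b_t=t^2/\int_{\mathcal E(x,t)}e\,d\mu$. We have obtained a smooth $f_t$ with values in $[0,1]$, vanishing outside $\mathcal E(x,t)$, whose gradient is supported in (6), and with
$$f_t(x)=1,\qquad\operatorname{GC}(f_t,\mu)\le C/b_t,\qquad\int f_t^2\,d\mu\le t^2/b_t .$$

The shells of one window are disjoint and lie in $\{r_i<|y-x|<r_j\}$. Hence the shells of all the given windows are disjoint. For finitely many of them, put $b=\sum b_t$ and $f=b^{-1}\sum b_tf_t$. Then $f(x)=1$ and $\operatorname{GC}(f,\mu)\le C/b$. Since $\sum t^2\le1$, we also have
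$$\|f\|_{L^2(\mu)}\le b^{-1}\sum t\sqrt{b_t}\le b^{-1/2}.$$
Thus $R(x)\ge cb$. ∎

In what follows, the divergence of a matrix field is taken column by column.

**Lemma B.1.** *Let $v\ge0$ be a function, $U$ a $2\times2$ matrix field and $F$ a vector field, all smooth and supported in a disc of radius $s$ in $\mathbb R^2$. Suppose $\operatorname{div}(vI+U)=F$. Then for every Borel set $Y$,*
$$\int_Yv\le C\Big[(|Y|/s^2)^{1/3}\,s\|F\|_1+(s\|F\|_1)^{3/4}\|U\|_1^{1/4}+\|U\|_1\Big].$$

*Proof.* By scaling, take the unit disc $D_1$, and assume $Y\subset D_1$. Let $D_2$ be the concentric disc of radius two. Since $\Delta v=\operatorname{div}F-\operatorname{div}\operatorname{div}U$, we can write
$$v=g+b,\qquad g=\Delta^{-1}\operatorname{div}F,\qquad b=-\Delta^{-1}\operatorname{div}\operatorname{div}U .$$
The kernel defining $g$ is $O(1/|\xi|)$, so $\|g\|_{L^{3/2}(D_2)}\le C\|F\|_1$. Second-order Riesz transforms have weak type $(1,1)$ (Stein, 1970, Chapter II). Thus $|\{|b|>\tau\}|\le C\|U\|_1/\tau$ for all $\tau>0$, which gives $\int_{D_2}|b|^{1/2}\le C\|U\|_1^{1/2}$.

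Because $v\ge0$, the negative part of $b$ satisfies $b_-\le\min\{|g|,|b|\}\le|g|^{3/4}|b|^{1/4}$. By Cauchy–Schwarz,
$$\int_{D_2}b_-\le C\|F\|_1^{3/4}\|U\|_1^{1/4}.$$
Take a smooth $\zeta$ with $1_{D_1}\le\zeta\le1_{D_2}$. Then $|\int b\zeta|=|\int U:\nabla^2\Delta^{-1}\zeta|\le C\|U\|_1$. Finally,
$$\int_Yv\le|Y|^{1/3}\|g\|_{L^{3/2}(D_2)}+\int b\zeta+\int_{D_2}b_- .\qquad∎$$

**Lemma B.2.** *There are $\delta_0$ and $\Lambda$, depending only on $d$, such that in a calm window, for each $t\in\mathcal T$, the set*
$$X=\big\{x\in Q^\circ:\ t^{-2}\mu(\mathcal E(x,t))>\Lambda\,t_0^{-2}\mu(\mathcal E(x,t_0))\big\}$$
*has measure at most $\mu(Q)/16$.*

*Proof.* Taking $\Lambda\ge64$, we may assume $t\le t_0/8$.

**Normalization.** By the choice of $\pi$, the smaller eigenvalue of $\pi\bar\sigma\pi^T$ is at least $c\lambda_2$. Since $P\bar\sigma P^T=I$ and $\lambda=\lambda_2$, it follows that
$$\|P\|^2\le C/\lambda_2\le C2^j,\qquad|Py|\le C_1|Ay|$$
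for some $C_1=C_1(d)$.

Let $\widehat V$ be obtained by averaging $V_Q$ over each cube of stage $i$. By (2) and Cauchy–Schwarz,
$$\big\langle\|A\widehat VP^T\|\big\rangle_Q\le\big(\operatorname{tr}A\bar\sigma A\big)^{1/2}\big(\operatorname{tr}P\sigma(Q)P^T\big)^{1/2}\le C. \tag{7}$$
On each such cube, $\widehat V-\sigma_i$ is the average of $V_i^T(V_Q-V_i)$. The same argument gives $\langle\|P(\widehat V-\sigma_i)P^T\|\rangle_Q\le C\sqrt{\varepsilon/\lambda_2}$. Since the window is calm,
$$\big\langle\|P\widehat VP^T-I\|\big\rangle_Q\le C\delta_0. \tag{8}$$

**Projection to the plane.** Choose a maximal set of points $z\in Q^\circ$ that is $t_0/8$-separated in the norm $|A\,\cdot|$. The ellipsoids $\mathcal E(z,t_0/8)$ cover $Q^\circ$. The ellipsoids $\mathcal E_z=\mathcal E(z,3t_0/4)$ lie in $Q$ and have bounded overlap.

Put $\chi_z(y)=\chi(A(y-z)/t_0)$. Fix a smooth, compactly supported probability density $\psi$ on $\mathbb R^2$ that is positive for $|\xi|\le C_1+1$. Let $\psi_t=t^{-2}\psi(\cdot/t)$, and define
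$$\begin{aligned}
v_z(\xi)&=\int\psi_t(\xi-Py)\,\chi_z\,d\mu(y),\\
U_z(\xi)&=\int\psi_t(\xi-Py)\,\chi_z\,(PV_QP^T-I)\,d\mu(y),\\
F_z(\xi)&=\int\psi_t(\xi-Py)\,PV_Q^T\nabla\chi_z\,d\mu(y).
\end{aligned}$$
These are smooth and supported in a disc of radius $Ct_0$. The columns of $V_QP^T$ are orthogonal to the gradient of $y\mapsto\psi_t(\xi-Py)\chi_z(y)$. This says exactly that $\operatorname{div}(v_zI+U_z)=F_z$.

We claim that
$$\sum_zt_0\|F_z\|_1\le C\mu(Q),\qquad\sum_z\|U_z\|_1\le C\delta_0\,\mu(Q). \tag{9}$$
With $\widehat V$ in place of $V_Q$, this follows from (7), (8) and bounded overlap, because $t_0\nabla\chi_z$ is $A$ times a bounded vector.

To justify the replacement, consider the maps
$$y\mapsto\psi_t(\cdot-Py)\chi_z(y),\qquad y\mapsto\psi_t(\cdot-Py)\,t_0A^{-1}\nabla\chi_z(y),$$
with values in $L^1(\mathbb R^2)$. On a cube of stage $i$ they oscillate by at most $C2^{j/2}r_i/t$, and they vanish on it unless it lies in $\mathcal E_z$. The field $V_Q-\widehat V$ has mean zero on each such cube. Also $\langle\|V_Q\|\rangle_Q\le\sqrt d$ and $\|A\|,\|P\|\le C2^{j/2}$. The total error is therefore at most $C2^{3j/2}r_i^{0.1}\mu(Q)$. This is at most $\delta_0\mu(Q)$ for large $j$, which proves (9).

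**The dense points project to a small set.** Let $X_z=X\cap\mathcal E(z,t_0/8)$, and let $Y_z$ be the union of the open discs of radius $t$ about the points of $PX_z$.

For $x\in X_z$ we have $\chi_z=1$ on $\mathcal E(x,t)$, and $\mathcal E_z\subset\mathcal E(x,t_0)$. So for $|\xi-Px|<t$,
$$v_z(\xi)\ge ct^{-2}\mu(\mathcal E(x,t))>c\Lambda t_0^{-2}\mu(\mathcal E_z).$$
Since $\int v_z\le\mu(\mathcal E_z)$, we get $|Y_z|\le Ct_0^2/\Lambda$. On the other hand, Fubini's theorem gives $\int_{Y_z}v_z\ge c\mu(X_z)$.

Apply Lemma B.1 and sum over $z$, using (9) and Hölder's inequality. The result is
$$\mu(X)\le C\big(\Lambda^{-1/3}+\delta_0^{1/4}\big)\mu(Q),$$
where $C$ does not depend on $\Lambda$ or $\delta_0$. Choose $\Lambda$ large and $\delta_0$ small. ∎

*Proof of Lemma 4.4.* We use the Besicovitch maximal inequality (Mattila, 1995, Theorem 2.19): for finite measures $\nu,\nu'$ on $\mathbb R^d$,
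$$\nu\big\{x:\ \nu'(B(x,t))>L\,\nu(B(x,t))\text{ for some }t\big\}\le C\nu'(\mathbb R^d)/L .$$
Apply it in the coordinates $Ay$, with $\nu=\mu|_G$ and $\nu'=e\mu|_Q$. Outside a set of measure at most $\mu(Q)/8$, every $x\in G$ satisfies
$$\mu(\mathcal E(x,t))\le\int_{\mathcal E(x,t)}e\,d\mu\le C\mu(G\cap\mathcal E(x,t))\qquad\text{for all }t\le t_0. \tag{10}$$
If $i=j+1$, every term of $\operatorname{Res}(x)$ is then at least $c/\Theta$, and we are done.

Suppose the window is calm. By Lemma B.2 and Markov's inequality, the points that belong to $X$ for more than half of the radii in $\mathcal T$ have measure at most $\mu(Q)/8$. For any other point satisfying (10), and for at least half of the radii,
$$t^{-2}\int_{\mathcal E(x,t)}e\,d\mu\le Ct^{-2}\mu(\mathcal E(x,t))\le Ct_0^{-2}\mu(\mathcal E(x,t_0))\le C\Theta .$$
Since $|\mathcal T|\ge c2^i$, the lemma follows. ∎

## C. Proofs of Theorems 1.1(a) and 1.2

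Both theorems follow from one statement about the points of finite resistance.

**Proposition C.1.** *Let $\mu$ be any probability measure on $\mathbb R^d$. For $\mu$-almost every $x$ with $R(x)<\infty$:*

1. *the matrix $\sigma_\infty(x)$ has rank at most one;*
2. *if $\sum_j\phi(j)^{-2/3}=\infty$, then $\limsup_{r\to0}\mu(B(x,r))/h(r)=\infty$.*

*Proof.* Suppose one assertion fails on a Borel set $G\subset\operatorname{supp}\mu$ of positive measure on which $R<\infty$. After shrinking $G$, there is $K$ such that every $x\in G$ has $R(x)\le K$ and lies in a core at every stage $j\ge K$. For the second assertion we may also assume
$$\mu(B(x,r))\le Kh(r)\qquad(x\in G,\ r\le1/K). \tag{11}$$
Constants may now depend on $K$ and $\phi$.

**Localization.** By martingale convergence, there is a cube $Q_0$ of an arbitrarily late stage $j_0$ with $\mu(G\cap Q_0)\ge0.9\mu(Q_0)$. Let $\mathbb P$ and $\mathbb E$ refer to $\mu$ conditioned on $Q_0$.

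Call a cube $Q$ *full* if $\mu(G\cap Q)\ge\mu(Q)/2$. Let $\Omega$ be the set of points of $G\cap Q_0$ whose cubes are full at all stages $j\ge j_0$. Doob's maximal inequality, applied to the indicator of the complement of $G$, gives $\mathbb P(\Omega)\ge0.7$.

**Generations.** Put $\tau_0=j_0$. Given $\tau_l(x)<\infty$, let $Q_l$ be the cube of stage $\tau_l$ containing $x$. Let $\tau_{l+1}$ be the least $i>\tau_l$ for which $(Q_l,i)$ is not calm, or $\infty$ if there is none. Note that $\tau_{l+1}$ is determined by $Q_l$.

If $Q_l$ is full, then $\tau_{l+1}$ is finite. Otherwise Lemma 4.4 would apply to $G\cap Q_l$ for every $i$, with $\Theta\le r_{\tau_l+1}^{-2}$. For large $i$, Lemma 4.2 would then give a point of $G$ with $R>K$. Hence all $\tau_l$ are finite on $\Omega$.

**The budget.** Write $\Phi_l=\Phi(\sigma(Q_l))$, and let $\varepsilon_l$ be the value of $\varepsilon$ for the window $(Q_l,\tau_{l+1})$. Set undefined quantities to zero. We have
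$$\mathbb E\varepsilon_l=\mathbb E\big[(\operatorname{tr}\sigma_{\tau_{l+1}}-\operatorname{tr}\sigma_{\tau_l})\,1_{\tau_{l+1}<\infty}\big].$$
The sum over $l$ telescopes, so $\mathbb E\sum_l\varepsilon_l\le d$.

Let $\omega_0\ge\omega_1\ge\dots\ge0$ be weights such that $\omega_l$ is determined by $Q_l$ and $\sum_l\omega_l^{4/3}\le C$ pointwise. Set $\omega_l=0$ where $\tau_{l+1}=\infty$. Since $\tau_l\ge l$, Lemma 4.3 gives
$$\mathbb E\,\omega_{l+1}\Phi_{l+1}\le\mathbb E\,\omega_l\Phi_{l+1}\le(1-c)\,\mathbb E\,\omega_l\Phi_l+C\,\mathbb E\,\omega_l(\varepsilon_l+2^{-l})^{1/4}.$$
The last terms are summable by Hölder's inequality. Summing the recursion, we obtain
$$\sum_l\omega_lW_l<\infty\quad\text{almost surely},\qquad W_l:=\Phi_l+(\varepsilon_l+2^{-l})^{1/4}. \tag{12}$$

**First assertion.** Take $\omega_l=1/(l+1)$. Almost everywhere on $\Omega$ we have $\Phi_l\to\Phi(\sigma_\infty)$, so (12) forces $\Phi(\sigma_\infty)=0$. Thus $\sigma_\infty$ has rank at most one there, contrary to the choice of $G$.

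**Second assertion.** Let $Q_l$ be full. Use the window $(Q_l,i)$ with $j=\tau_l$ and $i=\max\{j+1,\tau_{l+1}-1\}$. Either it is calm or $i=j+1$. Its value of $\varepsilon$ is at most $\varepsilon_l$, by the submartingale property. The stage intervals for different $l$ are disjoint.

All semiaxes of $\mathcal E(z,t)$ but the longest are at most $t\sqrt{2\lambda}$. So this ellipsoid is covered by $C\sqrt{(\lambda_1+\lambda)/\lambda}$ balls of radius $t\sqrt\lambda$. For the values of $t$ in the definition of $\Theta$, this radius lies between $r_{j+1}$ and $r_j$. By (11), each ball meets $G$ in measure at most $Ct^2\lambda\,2^j\phi(j+1)$. Using (5),
$$\Theta\le C2^j\phi(j+1)\sqrt{\lambda(\lambda_1+\lambda)}\le C2^j\phi(j+1)\,W_l^2 .$$

By Lemma 4.4, at least a quarter of the mass of $Q_l$ therefore consists of points of $G$ with
$$\operatorname{Res}_l\ge c\,\frac{b_l}{W_l^2},\qquad b_l:=\frac{2^{\tau_{l+1}-\tau_l}}{\phi(\tau_l+1)}.$$
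Both $b_l$ and $W_l$ are constant on $Q_l$. Integrating Lemma 4.2 over $G\cap Q_0$ gives $\mathbb E\sum_l1_{\{Q_l\text{ full}\}}\,b_l/W_l^2\le C$. Hence
$$\sum_lb_l/W_l^2<\infty\quad\text{almost everywhere on }\Omega. \tag{13}$$

Put $y_j=\phi(j+1)^{-1/3}$ and $s_j=y_j/\sum_{i\le j}y_i^2$. Both sequences are nonincreasing, and $\sum y_j^2=\infty$. The Abel–Dini theorem gives
$$\sum_js_j^2<\infty,\qquad\sum_js_jy_j=\infty .$$
So $\omega_l=s_{\tau_l}^{3/2}$ is an admissible choice in (12). By (12), (13) and Hölder's inequality, almost everywhere on $\Omega$,
$$\sum_lb_l^{1/3}s_{\tau_l}\le\Big(\sum_l\frac{b_l}{W_l^2}\Big)^{1/3}\Big(\sum_l\omega_lW_l\Big)^{2/3}<\infty .$$
But $2^{L/3}\ge cL$ for $L\ge1$, so by monotonicity
$$\sum_lb_l^{1/3}s_{\tau_l}\ge c\sum_l(\tau_{l+1}-\tau_l)\,s_{\tau_l}y_{\tau_l}\ge c\sum_{j\ge j_0}s_jy_j=\infty .$$
This contradiction completes the proof. ∎

*Proof of Theorem 1.1(a).* Let $N$ be the set on which $\limsup_{r\to0}\mu(B(x,r))/h(r)=\infty$. For any $L$, the Vitali covering lemma gives disjoint balls $B(x_i,t_i)$, with $t_i\le1/10$ and mass at least $Lh(t_i)$, whose fivefold enlargements cover $N$. Since $h(5t)\le25h(t)$, we have $\sum_ih(5t_i)\le25/L$. Thus $N$ is $h$-null.

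Proposition C.1 gives $\mu(R=\infty)\ge1-\mu(N)$. Apply Proposition 3.1. ∎

*Proof of Theorem 1.2.* Fix a coordinate $x_l$ and a stage $j$. On each cube $Q$ of stage $j$, use (1) to choose $\varphi\in C_c^\infty(Q)$ with
$$\big\langle|\nabla(x_l+\varphi)|^2\big\rangle_Q\le\sigma(Q)_{ll}+2^{-j}.$$
We may assume $|\varphi|\le3r_j$. To arrange this, compose $x_l+\varphi$ with a smooth $1$-Lipschitz function that is the identity on the range of $x_l$ over $Q$ and takes values in an interval of length $3r_j$.

These pieces form a smooth function within $3r_j$ of $x_l$. Apply the Poincaré inequality to it, let $j\to\infty$, and sum over $l$. This gives
$$\operatorname{tr}\operatorname{Cov}(\mu)\le\rho\int\operatorname{tr}\sigma_\infty\,d\mu .$$
Since $\sigma_\infty\preceq I$, the integrand is at most $d$. By Proposition C.1, it is at most one almost everywhere on $\{R<\infty\}$. Hence
$$\operatorname{tr}\operatorname{Cov}(\mu)/\rho\le1+(d-1)\,\mu(R=\infty),$$
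and Proposition 3.1 finishes the proof. ∎
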